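# Alternating Projection, Injectivity and Local Convergence: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marchesini, Tu and Wu gave necessary and sufficient conditions for the local convergence of the alternating projection algorithm in phase retrieval with a generic frame. We derive their theorem from two short lemmas, one resting on polarization and the other on the inequality $|e^{i\theta}-1|\le|\tan\theta|$. No general convergence theory is used, and the iteration is never differentiated. The proof covers every injective frame and every initial value, and it gives an explicit neighborhood of the solution set from which the iterates converge linearly to a single solution.

*Keywords: phase retrieval, alternating projection, injectivity, stagnation set, linear convergence*

## 1. Introduction

A detector in the far field of an illuminated specimen records the amplitude of the scattered wave and loses its phase. Crystallography, electron microscopy and ptychography therefore depend on computing the missing phase. In a discrete model, we know an $M\times N$ matrix $\mathsf S$ and the amplitudes
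$$a=|\mathsf S\psi_0|,$$
and we seek $\psi_0\in\mathbb C^N$ up to a global phase factor.

The alternating projection (AP) algorithm goes back to Gerchberg and Saxton [10] and was developed further by Fienup [9]. It imposes the measured amplitudes, projects onto the range of $\mathsf S$, and repeats. Its analysis is delicate because the amplitude constraint is not convex. Combettes and Trussell [7] showed that successive projections whose gaps vanish either converge or cluster on a continuum, and Bauschke and Noll [5] showed that the second case occurs. In phase retrieval the solutions form a circle, so this case has to be excluded. Later convergence proofs use subanalytic geometry [13], regularity theory for intersecting sets [1, 11], spectral analysis of the linearized iteration [6], or Gaussian measurements [14].

Marchesini, Tu and Wu [12] state two convergence results for generic frames with $M\ge 4N-2$. The first is that, in some neighborhood of the solution set, every stagnation point is a solution [12, Theorem 3.16]. The second is their main theorem [12, Theorem 3.18]: for initial values in that neighborhood, convergence to the solution set is equivalent to the vanishing of either projection residual, and it forces the step size to vanish.

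We prove both results directly, as Theorems 3.7 and 3.8. The idea is that the amplitude correction nearly discards the radial part of a small error, while injectivity prevents the error from being purely tangential. The only result we quote in the proof is the generic injectivity theorem of Balan, Casazza and Edidin [2]. It says nothing about algorithms, and [12] also starts from it. Our first lemma uses a polarization argument of Bandeira, Cahill, Mixon and Nelson [3], and our second is a deterministic variant of an estimate of Waldspurger [14].

Section 2 fixes the notation. Section 3 contains the proof and compares it with earlier ones. Section 4 concludes.

## 2. Background and notations

For $u,v\in\mathbb C^M$, we write $u_j$ for the $j$-th entry, $\|u\|$ for the Euclidean norm, and $u^*v=\sum_j\overline{u_j}v_j$. The expressions $|u|$, $\operatorname{Im}u$, $uv$ and $u/v$ are taken entry by entry, with the convention that $u_j/v_j=0$ when $v_j=0$. For a vector $a$ with nonnegative entries, $\mathbb T_a:=\{u\in\mathbb C^M:|u|=a\}$ is a compact torus.

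## 3. The alternating projection algorithm and its convergence

### 3.1. The problem and the algorithm

Let $\mathsf S$ be the matrix of a frame, that is, a complex $M\times N$ matrix of rank $N$, and let $R_{\mathsf S}$ be its range. Fix $\psi_0\in\mathbb C^N$ and put $a=|\mathsf S\psi_0|$. Some entries of $a$ may vanish. We assume $\psi_0\neq0$, since otherwise the algorithm reaches the solution $0$ in one step.

**Definition 3.1** (AP algorithm). Let $P_{\mathsf S}$ be the orthogonal projection onto $R_{\mathsf S}$. Define $P_a:\mathbb C^M\to\mathbb T_a$ by $(P_a\zeta)_j=a_j\zeta_j/|\zeta_j|$ if $\zeta_j\ne0$, and $(P_a\zeta)_j=a_j$ otherwise. Given $\zeta^{(0)}\in\mathbb C^M$, set
$$\zeta^{(l+1/2)}=P_a\zeta^{(l)},\qquad \zeta^{(l+1)}=P_{\mathsf S}\zeta^{(l+1/2)},\qquad l=0,1,2,\dots$$

### 3.2. The fundamental result on uniqueness

We call the frame *injective* if
$$z,w\in R_{\mathsf S}\ \text{ and }\ |z|=|w|\quad\Longrightarrow\quad z=cw\ \text{ for some } c\in\mathbb C,\ |c|=1. \tag{I}$$

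**Theorem 3.2** ([2, Theorem 3.3]). If $M\ge4N-2$, then (I) holds for generic $R_{\mathsf S}$. That is, it holds on a nonempty Zariski open subset of the Grassmannian of complex $N$-planes in $\mathbb C^M$, viewed as a real algebraic variety.

From now on we assume only (I). By Theorem 3.2, this includes the setting of [12].

### 3.3. Some quantities and elementary bounds

**Definition 3.3** (Solution set and stagnation set). Put
$$S_a:=\{c\,\mathsf S\psi_0:|c|=1\},\qquad \Theta_a:=\{\zeta\in R_{\mathsf S}:P_{\mathsf S}P_a\zeta=\zeta\},$$
and let $d(\zeta):=\min_{x\in S_a}\|\zeta-x\|$.

By (I), $S_a=R_{\mathsf S}\cap\mathbb T_a$. Both projections fix every point of $S_a$, so $S_a\subset\Theta_a$.

For $\zeta\in\mathbb C^M$ and $x\in S_a$ we have $\|P_a\zeta-\zeta\|=\big\||x|-|\zeta|\big\|\le\|x-\zeta\|$. Together with the triangle inequality and $\|P_{\mathsf S}(\zeta-x)\|\le\|\zeta-x\|$, this gives
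$$\|(P_a-I)\zeta\|\le d(\zeta),\qquad d(P_a\zeta)\le2d(\zeta),\qquad d(P_{\mathsf S}\zeta)\le d(\zeta). \tag{3.1}$$
For $l\geq1$ we have $\zeta^{(l)}\in R_{\mathsf S}$. As in [12], we split $(P_a-I)\zeta^{(l)}$ into its components in $R_{\mathsf S}$ and $R_{\mathsf S}^\perp$ to obtain
$$\|\zeta^{(l+1)}-\zeta^{(l)}\|^2+\|(P_{\mathsf S}-I)\zeta^{(l+1/2)}\|^2=\|(P_a-I)\zeta^{(l)}\|^2\le d(\zeta^{(l)})^2. \tag{3.2}$$

**Definition 3.4** (Two constants). Put $\alpha:=\min\{a_j:a_j>0\}$ and
$$\gamma:=\max\big\{\|a\operatorname{Im}(h/x)\|:\ x\in S_a,\ h\in R_{\mathsf S},\ \|h\|=1,\ x^*h\in\mathbb R\big\}.$$

The maximum exists because the function is continuous and the set of pairs $(x,h)$ is compact and nonempty. Geometrically, $\|a\operatorname{Im}(h/x)\|$ is the length of the part of $h$ tangent to $\mathbb T_a$ at $x$.

### 3.4. Two lemmas

The first lemma says that this tangential part is never all of $h$. Its proof follows that of [3, Theorem 4].

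**Lemma 3.5.** We have $\gamma<1$.

*Proof.* Let $(x,h)$ attain the maximum. For each $j$ we have $a_j|\operatorname{Im}(h_j/x_j)|\le|h_j|$, with equality only if $\operatorname{Re}(\overline{x_j}h_j)=0$. So if $\gamma\ge1$, then $\operatorname{Re}(\overline{x_j}h_j)=0$ for all $j$, which means that
$$|x+h|=|x-h|.$$
By (I), $x+h=c(x-h)$ for a scalar $c$, and $c\ne-1$ because $x\neq0$. Hence $h$ is a scalar multiple of $x$. But $x^*h$ is real and has real part zero, so $x^*h=0$. Thus $h=0$, contradicting $\|h\|=1$. ∎

The second lemma says that, near $S_a$, little more than the tangential part of the error survives $P_a$.

**Lemma 3.6.** If $\zeta\in R_{\mathsf S}$ and $d(\zeta)<\alpha$, then
$$d(P_a\zeta)\le\frac{\gamma}{1-d(\zeta)/\alpha}\,d(\zeta).$$

*Proof.* Write $\zeta=x+h$ with $x\in S_a$ and $\|h\|=d(\zeta)$, so that $h\in R_{\mathsf S}$. Among unimodular $c$, the choice $c=1$ minimizes $\|\zeta-cx\|$ and hence maximizes $\operatorname{Re}(\bar c\,x^*\zeta)$. Therefore $x^*\zeta$ is real, and so is $x^*h$. Definition 3.4 gives
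$$\|a\operatorname{Im}(h/x)\|\le\gamma\|h\|.$$

Suppose $a_j>0$. The number $\zeta_j/x_j=1+h_j/x_j$ has real part at least $1-\|h\|/\alpha>0$. Its argument $\theta$ thus lies in $(-\pi/2,\pi/2)$, and $(P_a\zeta)_j=x_je^{i\theta}$. Since $|e^{i\theta}-1|\le|\theta|\le|\tan\theta|$,
$$|(P_a\zeta)_j-x_j|\le a_j|\tan\theta|\le\frac{a_j|\operatorname{Im}(h_j/x_j)|}{1-\|h\|/\alpha}.$$
If $a_j=0$, both ends of this inequality vanish. Squaring and summing over $j$ gives $\|P_a\zeta-x\|\le\gamma\|h\|/(1-\|h\|/\alpha)$. ∎

### 3.5. Convergence of the algorithm

We first construct the neighborhood whose existence is asserted in [12, Theorem 3.16].

**Theorem 3.7.** Assume (I), and consider the open neighborhood
$$U_{\mathsf S}:=\{\zeta\in\mathbb C^M:\ d(\zeta)<(1-\gamma)\alpha/2\}$$
of $S_a$. If $\zeta^{(0)}\in U_{\mathsf S}$, then $\zeta^{(l)}$ converges to a point of $S_a$ at a linear rate. In particular, $U_{\mathsf S}\cap\Theta_a=S_a$.

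*Proof.* Put $d_l=d(\zeta^{(l)})$. By (3.1), $d_1\le2d_0<(1-\gamma)\alpha$, so
$$q:=\frac{\gamma}{1-d_1/\alpha}\in[0,1).$$
If $l\ge1$ and $d_l\le d_1$, then (3.1) and Lemma 3.6 give $d_{l+1}\le d(P_a\zeta^{(l)})\le q\,d_l$. By induction and (3.2),
$$\|\zeta^{(l+1)}-\zeta^{(l)}\|\le d_l\le q^{l-1}d_1\qquad(l\ge1).$$
The iterates therefore have a limit $\zeta^{(\infty)}$, with $d(\zeta^{(\infty)})=0$ and
$$\|\zeta^{(l)}-\zeta^{(\infty)}\|\le \frac{q^{l-1}d_1}{1-q}.$$
A stagnation point in $U_{\mathsf S}$ is the limit of its own iterates, so it lies in $S_a$. ∎

The main theorem of [12] now follows, with no restriction on the initial value. The phrase "converges to the solution set" can refer either to the distance from the set or to a single limit in it, so we include both readings.

**Theorem 3.8.** Let $M\ge4N-2$ and $R_{\mathsf S}$ be generic, or more generally assume (I). For every $\zeta^{(0)}\in\mathbb C^M$, the following are equivalent:

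- (1) $d(\zeta^{(l)})\to0$;
- (1′) $\zeta^{(l)}$ converges to a point of $S_a$;
- (2) $\|(P_a-I)\zeta^{(l)}\|\to0$;
- (3) $\|(P_{\mathsf S}-I)\zeta^{(l+1/2)}\|\to0$.

When they hold, the convergence is linear, and

- (4) $\|\zeta^{(l+1)}-\zeta^{(l)}\|\to0$.

All of these conditions hold if $\zeta^{(0)}\in U_{\mathsf S}$.

*Proof.* Clearly (1′) implies (1). By (3.2), (1) implies (2), and (2) implies both (3) and (4).

Assume (3). The points $\zeta^{(l+1/2)}$ have a cluster point $x$ in the compact set $\mathbb T_a$, and (3) gives $P_{\mathsf S}x=x$. Thus $x\in R_{\mathsf S}\cap\mathbb T_a=S_a$, and $x$ is also a cluster point of $\zeta^{(l+1)}=P_{\mathsf S}\zeta^{(l+1/2)}$. Some iterate therefore lies in $U_{\mathsf S}$. Theorem 3.7, applied from that iterate, gives (1′) with a linear rate. It also gives the last assertion. ∎

*Remark.* Conca, Edidin, Hering and Vinzant [8, Theorem 1.1] proved (I) for generic frames with $M\ge4N-4$ and $N\ge2$. Theorems 3.7 and 3.8 therefore hold in that range as well.

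### 3.6. The relationship with earlier proofs

In [12], the implications among (1)–(4) are already brief. The substantial steps are the construction of $U_{\mathsf S}$ and the passage from a vanishing residual to a single limit. The first is referred there to the general theory in [4, 7], and the second is stated without a separate argument. Lemmas 3.5 and 3.6 supply both, at the cost of one geometric series.

Local convergence of AP is known by several other routes, and what we claim here is the shorter proof.

- Noll and Rondepierre [13] treat subanalytic sets through separable intersection, Hölder regularity and the Łojasiewicz inequality. Their result needs no injectivity and gives a rate $O(l^{-\rho})$ for some $\rho>0$.
- Andersson and Carlsson [1] and Hesse and Luke [11] obtain linear rates from general theories of nontangential manifolds and of regular sets. To apply either theory, one must also verify its hypothesis on the intersection.
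- Chen, Fannjiang and Liu [6] differentiate the AP map and prove a spectral gap for coded diffraction patterns. Lemma 3.5 plays the role of that gap. Their analysis yields sharp bounds on the rate, which ours does not attempt.
- The closest argument is Waldspurger's [14, Theorem 3.1 and Lemmas 3.2–3.4]. In our notation, she bounds the phase error in each entry by $\frac65|\operatorname{Im}(h_j/x_j)|$ plus an indicator term, and controls both terms probabilistically for Gaussian frames. This gives a much larger basin in that model. The factor $\frac65$, however, requires more than $\gamma<1$. The tangent bound has a single term and a factor tending to $1$, which is why injectivity alone suffices here.

## 4. Conclusions

Injectivity makes the tangential part of the error a proper fraction of the whole, and the tangent inequality turns this into a contraction toward the solution set. The absence of nearby false stagnation points and the convergence criteria of [12] both follow.

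The neighborhood $U_{\mathsf S}$ shrinks with the smallest nonzero amplitude, and Lemma 3.5 gives no numerical lower bound on $1-\gamma$. Better estimates for ptychographic frames would help decide whether the phase synchronization initializations of [12] land in the basin of attraction. We do not address that question here.
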